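# How Far Is the Gradient Mapping from a Gradient? Sharp Thresholds for Multilevel Proximal Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** A multilevel proximal algorithm can be built by treating the gradient mapping of a composite convex model as if it were a gradient. The mapping is restricted to a coarse space, and a coarse correction is computed whenever the restriction retains a fraction $\kappa$ of its norm. We ask how far the gradient mapping is from a true gradient, and how large $\kappa$ has to be. For the step-size $1/L$ we show that it is the gradient of an explicit smooth convex function up to a relative error of $1/3$. Its restriction to any affine subspace has a potential up to a relative error of $1/2$. Both constants are optimal, and we also find them for other step-sizes. It follows that, with $m$ iterations on smooth coarse models, convergence can be guaranteed for all normalized restrictions and all coherent coarse models if and only if $\kappa>(m+1)/(6\sqrt m)$. Above this threshold we establish a rate of $O(1/k)$, and a linear rate under quadratic growth. At or below it the iterates can diverge, however strongly the correction is damped.

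**Keywords** Composite convex optimization · Multigrid · Gradient mapping · Envelope functions

## 1 Introduction

Many algorithms for smooth optimization can be carried over to composite models by writing the gradient mapping wherever the gradient used to appear. The Multilevel Iterative Shrinkage Thresholding Algorithm (MISTA) of Parpas, Luong, Rueckert and Rustem [14] applies this idea to the multigrid framework of [11]. Let $D$ be the gradient mapping of the fine model and $R$ a restriction operator. The coarse model is required to be *coherent*, which means that its own gradient mapping at the starting point equals $RD(x)$. It is used when the *trigger condition*

$$\|RD(x)\|>\kappa\|D(x)\| \tag{1}$$

holds. Condition (1) comes from the smooth case [7,19], where any $\kappa>0$ will do, because every direction at an acute angle to the negative gradient is a descent direction.

The gradient mapping, however, is in general not the gradient of any function. This raises two questions. How well can it be approximated by a gradient? And which values of $\kappa$ make (1) safe? Later non-smooth multilevel methods do not address these questions, since they define coherence through smoothing [10,13] or through subdifferentials [1,8].

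The closest earlier results concern envelope functions. Let $t$ be the step-size multiplied by the Lipschitz constant of the smooth term's gradient, so that the usual choice is $t=1$. When the smooth term $f$ is twice continuously differentiable and suitably scaled, the forward-backward envelope [15,17] has gradient $(I-\nabla^2f)D$. After the best rescaling this gives a relative error of $t/(2-t)$, which for $t=1$ is no better than the error of the zero function. This envelope need not be convex, although it becomes so after a change of variables [18]. Recent conditions for its smoothness and weak convexity are given in [21]. Drusvyatskiy and Lewis [6] compare the length of $D$ with that of the gradient of the Moreau envelope. To analyze (1) we need to compare directions.

Our main contribution is to determine the best possible relative error. It is $t/(2+t)$ for $D$, and it is attained by a new envelope that is always smooth and convex. For the restriction of $D$ to an affine subspace it is $\sqrt t/2$. These constants yield exact convergence thresholds. For $t=1$ and $m$ iterations on smooth coarse models they are as follows.

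| Setting | Convergence can be guaranteed exactly when |
|---|---|
| Trigger (1), $m=1$ | $\kappa>1/3$ |
| Trigger (1), general $m$ | $\kappa>(m+1)/(6\sqrt m)$ |
| Consecutive corrections in one fixed coarse space | $m\le 13$ |

The last row refers to the convergence of $RD$ to zero. By the second row, $\kappa=1/2$ is safe exactly for $m\le6$, and no $\kappa<1$ is safe for $m\ge34$. The analysis in [14] links the two models through coherence alone, and our thresholds are sharp in that generality. The examples may choose a new coarse model at each correction and, in the first two rows, a new restriction.

**Outline** Section 2 contains the two approximation theorems. Section 3 describes the algorithm and bounds the angle between the coarse correction and the restricted gradient mapping. Convergence is established in Section 4. The examples that prove sharpness are in Section 5.

## 2 Composite Convex Optimization and the Gradient Mapping

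### 2.1 Notation and Problem Description

The fine model is

$$\min_{x\in\mathbb R^n}\ \{F(x)\triangleq f(x)+g(x)\},$$

where $f$ is convex with an $L$-Lipschitz gradient, and $g$ is proper, closed and convex. Given a step-size $\gamma>0$, we multiply $f$ and $g$ by $\gamma$. From now on the step-size is therefore one, and $\nabla f$ has Lipschitz constant $t=\gamma L>0$. The proximal gradient (ISTA) step and the gradient mapping are

$$T(x)=\operatorname{prox}_g(x-\nabla f(x)),\qquad D(x)=x-T(x).$$

We use standard facts about smooth convex functions and monotone operators from [2,12]. In particular,

$$D(x)-\nabla f(x)\in\partial g(x-D(x)), \tag{2}$$

$$\|\Delta\nabla f\|^2\le t\,\langle\Delta\nabla f,\Delta x\rangle, \tag{3}$$

where $\Delta$ denotes the difference between the values at two points. By (2) and the monotonicity of $\partial g$ we have $\langle\Delta D-\Delta\nabla f,\Delta x-\Delta D\rangle\ge0$. Together with (3) this gives

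$$\langle\Delta D,\Delta x\rangle\ \ge\ \|\Delta D\|^2-\langle\Delta\nabla f,\Delta D\rangle+\frac1t\|\Delta\nabla f\|^2\ \ge\ \Big(1-\frac t4\Big)\|\Delta D\|^2. \tag{4}$$

**Definition 1** Let $\mathcal A\subseteq\mathbb R^n$ be an affine subspace, and let $\Pi$ be the orthogonal projection onto its space of directions. A function $W:\mathcal A\to\mathbb R$ is a *$\delta$-potential on $\mathcal A$* if every Lipschitz path $x:[0,1]\to\mathcal A$ satisfies

$$\Big|W(x(1))-W(x(0))-\int\langle D(x),\dot x\rangle\Big|\le\delta\int\|\Pi D(x)\|\,\|\dot x\|.$$

For continuously differentiable $W$ this says that $\|\nabla W-\Pi D\|\le\delta\|\Pi D\|$ on $\mathcal A$. The zero function is a $1$-potential, so only $\delta<1$ is of interest.

### 2.2 A Smooth Convex Envelope

Set

$$\alpha=\frac1{2+t},\qquad \rho=\frac t{2+t}=1-2\alpha,$$

and define

$$E(x)\triangleq\min_{y}\Big\{g\big(\alpha x+(1-\alpha)y\big)+\alpha f(x)+(1-\alpha)f(y)+\frac{\alpha(1-\alpha)}2\|x-y\|^2\Big\}. \tag{5}$$

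The quadratic coupling is the one used in the proximal average [3]. The weights were suggested by a frequency domain calculation with the multipliers of Zames and Falb [20], but the proof below is direct. The algorithm never evaluates $E$.

**Theorem 1** *Let $t>0$.*

*(a) $E$ is convex, has a $1$-Lipschitz gradient, and has the same infimum and the same minimizers as $F$.*

*(b) The function $V\triangleq(1+\rho)E$ satisfies*

$$\|\nabla V(x)-D(x)\|\le\rho\,\|D(x)\|\qquad\text{for all }x. \tag{6}$$

*(c) There is a model in $\mathbb R^2$ that has no $\delta$-potential on $\mathbb R^2$ for any $\delta<\rho$.*

*Proof* (a) Change the variable to $z=\alpha x+(1-\alpha)y$, and let $\Phi(x,z)$ denote the objective in (5). It is jointly convex, and it is closed and strongly convex in $z$. Hence $E$ is finite and convex, and the minimum is attained at a unique point $z(x)$. For fixed $z\in\operatorname{dom}g$,

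$$\nabla_x\Phi(x,z)=\alpha\big(x-y+\nabla f(x)-\nabla f(y)\big),\qquad y=\frac{z-\alpha x}{1-\alpha}.$$

This is Lipschitz in $x$ with constant $\alpha(1+t)/(1-\alpha)=1$. With $G=\nabla_x\Phi(x,z(x))$ we obtain, for all $x'$,

$$E(x')\le\Phi(x',z(x))\le E(x)+\langle G,x'-x\rangle+\tfrac12\|x'-x\|^2.$$

A convex function with such upper bounds is differentiable, with $\nabla E(x)=G$, and its gradient is $1$-Lipschitz. The convexity of $f$ and the choice $y=x$ give

$$F(z(x))+\frac{\|x-z(x)\|^2}{2(1+t)}\le E(x)\le F(x). \tag{7}$$

The statements about the infimum and the minimizers follow.

(b) Let $y$ be optimal in (5). Write $D=D(x)$ and

$$u=x-y,\qquad v=\nabla f(x)-\nabla f(y),\qquad w=u+v,$$

so that $\nabla E(x)=\alpha w$. The optimality condition of (5) reads

$$\alpha u-\nabla f(y)\in\partial g\big(x-(1-\alpha)u\big).$$

Comparing it with (2) and using monotonicity, we get $\langle D-v-\alpha u,\ (1-\alpha)u-D\rangle\ge0$. Equivalently,

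$$\|D\|^2-\langle D,w\rangle+(1-\alpha)\langle u,\alpha u+v\rangle\le0.$$

Since $1-2\alpha=\alpha t$, inequality (3) yields

$$\langle u,\alpha u+v\rangle-\alpha\|w\|^2=\alpha\big(t\langle u,v\rangle-\|v\|^2\big)\ge0.$$

Therefore $\|D\|^2-\langle D,w\rangle+\alpha(1-\alpha)\|w\|^2\le0$. Multiplying by $4\alpha(1-\alpha)=1-\rho^2$ gives

$$\|2\alpha(1-\alpha)w-D\|^2\le\rho^2\|D\|^2.$$

This is (6), because $2(1-\alpha)=1+\rho$. Part (c) is proved in Section 5.1. □

### 2.3 The Restricted Gradient Mapping

A coarse model only sees $\Pi D$. The error in (6) is measured against $\|D\|$, which may be arbitrarily larger than $\|\Pi D\|$. Nevertheless, the restricted mapping is close to a gradient relative to its own size.

**Theorem 2** *Let $0<t<4$.*

*(a) Every model has a $(\sqrt t/2)$-potential on every affine subspace.*

*(b) For each $\delta<\sqrt t/2$ there are a model in $\mathbb R^4$ and a plane on which it has no $\delta$-potential.*

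For $t=1$ this is a nonlinear counterpart of a known fact about two orthogonal projections: the numerical range of their product lies in a sector with vertex $1$ and half-angle $\pi/6$ (see [9]).

*Proof* (a) Let $x$ be a $2\pi$-periodic Lipschitz curve in $\mathcal A$. We regard $D=D(x)$ and $a=\nabla f(x)$ as periodic Lipschitz functions, and integrate over one period. Our first aim is to bound the circulation $C=\int\langle D,\dot x\rangle$.

Put $p=x-D$ and $q=D-a$. By (2), $q$ is the gradient of the Moreau envelope of $g$ at $p+q$. Hence $\int\langle q,\dot p+\dot q\rangle=0$, and so $\int\langle q,\dot p\rangle=0$. Expanding this identity and using $\int\langle a,\dot x\rangle=\int\langle D,\dot D\rangle=0$, we find

$$C=-\int\langle a,\dot D\rangle. \tag{8}$$

Let $\Lambda$ be the operator that multiplies the $k$th Fourier coefficient by $|k|$. We use Douglas' formula [4], which can be checked on each Fourier mode:

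$$[y,z]\triangleq\int\langle y,\Lambda z\rangle=\frac1{8\pi}\iint\frac{\langle y(\sigma)-y(\sigma'),\,z(\sigma)-z(\sigma')\rangle}{\sin^2((\sigma-\sigma')/2)}\,d\sigma\,d\sigma'.$$

Let $b=[a,D]$. By (8) and Parseval's identity,

$$b+iC=4\pi\sum_{k\ge1}k\,\hat a_k^{\,*}\hat D_k.$$

The Cauchy-Schwarz inequality then gives $b^2+C^2\le[a,a]\,[D,D]$. The kernel in Douglas' formula is positive, so we may integrate the first inequality in (4) against it:

$$[D,x]\ \ge\ [D,D]+\frac1t[a,a]-b\ \ge\ \frac2{\sqrt t}\sqrt{b^2+C^2}-b\ \ge\ \sqrt{\frac4t-1}\;|C|.$$

The last step is the Cauchy-Schwarz inequality in $\mathbb R^2$.

The functions $\dot x$ and $\Lambda x$ take values in the range of $\Pi$. In $L^2$ they are orthogonal and have equal norms. By Bessel's inequality,

$$\frac4t\,C^2\le C^2+[D,x]^2\le\|\Pi D\|_{L^2}^2\,\|\dot x\|_{L^2}^2.$$

Given $\varepsilon>0$, any closed Lipschitz curve of positive length can be parametrized with period $2\pi$ and with speed proportional to $\|\Pi D\|+\varepsilon$. For this parametrization,

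$$\|\Pi D\|_{L^2}\|\dot x\|_{L^2}\le\int(\|\Pi D\|+\varepsilon)\|\dot x\|.$$

Line integrals do not depend on the parametrization. Letting $\varepsilon\to0$, we conclude that

$$J(x)\triangleq\int\langle D,\dot x\rangle+\frac{\sqrt t}2\int\|\Pi D\|\,\|\dot x\|$$

is nonnegative on all closed curves in $\mathcal A$.

We finish as in the integration of cyclically monotone mappings [16]. Fix $y_0\in\mathcal A$, and let $W(y)$ be the infimum of $J$ over Lipschitz paths in $\mathcal A$ from $y_0$ to $y$. Closing each such path with the segment from $y$ to $y_0$ shows that $W(y)$ is finite. By concatenation, $W(x(1))-W(x(0))\le J(x)$ for every path $x$. Applying this to a path and to its reverse gives the inequality of Definition 1. Part (b) is proved in Section 5.3. □

## 3 The Multilevel Algorithm

In Sections 3 and 4 we assume that $t\le1$. Thus $\rho\le1/3$, and $\nabla V$ is $4/3$-Lipschitz.

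### 3.1 Information transfer between levels

A restriction operator is a matrix $R$ with $n$ columns, and the corresponding prolongation is $R^\top$. These are $I_h^H$ and $I_H^h$ in [14]. Condition (1) depends on the scale of $R$, so we normalize it by requiring $\|R\|\le1$. Matrices with orthonormal rows, such as the coordinate wise restriction, satisfy this requirement.

### 3.2 Coarse model construction

A coarse model is a function $\phi_H+g_H$, where $\phi_H$ is convex and scaled to have a $1$-Lipschitz gradient, and $g_H$ is proper, closed and convex. We call it *smooth* if $g_H=0$. Let $D_H$ be its gradient mapping. Starting from $y_0$, we perform $m\ge1$ ISTA steps and form the error correction term $e$:

$$D_i=D_H(y_i),\qquad y_{i+1}=y_i-D_i,\qquad e=y_0-y_m=\sum_{i=0}^{m-1}D_i.$$

The model is coherent at $x$ if $D_0=RD(x)$. Ways to enforce this with a linear term are discussed in [14, Section 3.2]. We write

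$$K=\begin{cases}m&\text{if the coarse models are smooth,}\\2m-1&\text{otherwise,}\end{cases}\qquad c_K=\frac{2\sqrt K}{K+1}.$$

The next lemma says that the coarse iterations turn $D_0$ no further than a positive definite matrix of condition number $K$ could. Its proof sums interpolation inequalities, as is customary in performance estimation [5].

**Lemma 1** *The error correction term satisfies*

$$\langle D_0,e\rangle\ge c_K\|D_0\|\,\|e\|,\qquad \tfrac12\|D_0\|\le\|e\|\le m\|D_0\|.$$

*Proof* The case $m=1$ is trivial, so let $m\ge2$. For $0\le i<m$ put $a_i=\nabla\phi_H(y_i)$ and $b_i=D_i-a_i\in\partial g_H(y_{i+1})$. Define $a_m\triangleq a_0$ and $h_i=a_{i+1}-a_i$. All sums run over $0\le i<m$.

Summing the inequalities

$$\phi_H(y_i)\ge\phi_H(y_j)+\langle a_j,y_i-y_j\rangle+\tfrac12\|a_i-a_j\|^2,\qquad j=i+1\bmod m,$$

and using $y_{m-1}-y_0=D_{m-1}-e$, we get

$$\langle a_0,e\rangle\ge\sum\langle a_{i+1},D_i\rangle+\tfrac12\sum\|h_i\|^2.$$

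Similarly, $g_H(y_i)\ge g_H(y_{i+1})+\langle b_i,D_i\rangle$ for $1\le i<m$, and $g_H(y_m)\ge g_H(y_1)+\langle b_0,D_0-e\rangle$. These add up to $\langle b_0,e\rangle\ge\sum\langle b_i,D_i\rangle$. With $S=\sum\|D_i\|^2$ we obtain

$$\langle D_0,e\rangle\ge S+\sum\Big(\langle h_i,D_i\rangle+\tfrac12\|h_i\|^2\Big).$$

If the model is smooth then $D_i=a_i$, and the last sum telescopes to zero. In general $\sum h_i=0$, so the last sum is at least

$$-\frac12\sum\Big\|D_i-\frac em\Big\|^2=-\frac S2+\frac{\|e\|^2}{2m}.$$

Moreover, $S\ge\|D_0\|^2+\|e-D_0\|^2/(m-1)$. In both cases these bounds rearrange to

$$m\|D_0\|^2+\frac Km\|e\|^2\le(K+1)\langle D_0,e\rangle.$$

The left side is at least $2\sqrt K\|D_0\|\|e\|$, which proves the first claim. Bounding the right side by $(K+1)\|D_0\|\|e\|$ gives $(m/K)\|D_0\|\le\|e\|\le m\|D_0\|$, which proves the second. □

### 3.3 Algorithm Description

> **Algorithm 1** (parameters $0<\kappa<1$, $m\ge1$, $\tau>0$). At iteration $k$ choose a restriction $R_k$ and take one of the following steps.
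>
> *Coarse correction*, allowed only if $\|R_kD(x_k)\|>\kappa\|D(x_k)\|$. Compute $e$ from a coarse model that is coherent at $x_k$, and set
> $$x_{k+1}=x_k-\tau R_k^\top e. \tag{9}$$
>
> *Fine step.* Set $x_{k+1}=T(x_k)$.

A correction may always be declined, so further tests, such as the second condition in [14, (19)], are covered. No function values are needed, and no fine step is required between two corrections.

Update (9) is the usual multigrid correction [11]. The version in [14] applies $\operatorname{prox}_g$ once more to the corrected point, and we omit that operation. The correction tends to zero as $x_k$ approaches a minimizer of $F$, whereas $\operatorname{prox}_g$ moves every point that does not minimize $g$. With the extra operation, the contraction stated in [14, Theorem 3] therefore cannot hold in general.

## 4 Global convergence rate analysis

Let $X_\star$ be the set of minimizers of $F$ and $F_\star$ the optimal value.

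**Theorem 3 (Threshold for the trigger condition)**

*(a) Suppose that $X_\star$ is nonempty and bounded, and that*

$$\kappa c_K>\rho,\qquad \tau\le\frac{3(\kappa c_K-\rho)}{4m}.$$

*Let $\beta=\min\{\frac1{72},\frac3{16}\tau\kappa(\kappa c_K-\rho)\}$, and let $r$ be the largest distance to $X_\star$ from a point of $\{E\le E(x_0)\}$. Then $\operatorname{dist}(x_k,X_\star)\to0$ and*

$$F(T(x_k))-F_\star\le\frac{2r^2}{\beta k}\qquad(k\ge1).$$

*If in addition $F-F_\star\ge\frac\mu2\operatorname{dist}(\cdot,X_\star)^2$ for some $\mu>0$, then*

$$F(T(x_k))-F_\star\le2\Big(1-\frac{\beta\mu}{2+4\mu}\Big)^k\big(E(x_0)-F_\star\big).$$

*(b) Suppose that $\kappa c_m\le\rho$. There is a model in $\mathbb R^3$ with a unique minimizer on which, for every $\tau>0$, Algorithm 1 has a run with $\|x_k\|\to\infty$. In this run (1) holds at every iteration, the restrictions have orthonormal rows, and the coarse models are smooth and quadratic.*

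**Theorem 4 (Threshold in a fixed coarse space)** *Let $R$ have orthonormal rows. Suppose that every step is a correction (9) with $R_k=R$, whether or not (1) holds. Put $\delta=\sqrt t/2$.*

*(a) If $c_K>\delta$, $\tau\le(c_K-\delta)/(2m)$, and $RD$ has a zero in $\mathcal A=x_0+\operatorname{range}R^\top$, then $\sum_k\|RD(x_k)\|^2<\infty$.*

*(b) If $c_m<\delta$, there are a model in $\mathbb R^4$, a restriction $R$ and a point $x_0$ with the following properties. The mapping $RD$ has a zero in $\mathcal A$, and for every $\tau>0$ some sequence of smooth quadratic coarse models gives $\|RD(x_k)\|\to\infty$.*

We prove the parts (a) here and the parts (b) in Section 5. By (6) and the descent lemma, every vector $d$ satisfies

$$V(x-d)\le V(x)-\langle D(x),d\rangle+\rho\|D(x)\|\|d\|+\tfrac23\|d\|^2. \tag{10}$$

For $t=1$ and $d=D(x)$ this shows only that $V$ does not increase, so fine steps need a separate estimate.

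**Lemma 2** *For every $x$ we have $V(T(x))\le V(x)-\frac1{54}\|D(x)\|^2$.*

*Proof* Assume that $D=D(x)\ne0$. Put $x^+=x-D$, $D^+=D(x^+)$, and

$$q=\frac{\|D^+\|}{\|D\|},\qquad p=\frac{\langle\nabla V(x^+),D\rangle}{\|D\|^2}.$$

By (4), $\langle D-D^+,D\rangle\ge\frac34\|D-D^+\|^2$. Equivalently, $\langle D^+,D\rangle\ge\frac12(3q^2-1)\|D\|^2$. Using the Cauchy-Schwarz inequality as well, and then (6) at $x^+$, we get

$$p\ge\max\Big\{-q,\frac{3q^2-1}2\Big\}-\frac q3\ge-\frac49,$$

since the middle expression is smallest at $q=1/3$. By (6) at $x$ we have $\langle\nabla V(x),D\rangle\ge\frac23\|D\|^2$. As $V$ is convex with a $4/3$-Lipschitz gradient,

$$V(x)-V(x^+)\ge\langle\nabla V(x^+),D\rangle+\tfrac38\|\nabla V(x)-\nabla V(x^+)\|^2\ge\Big(p+\tfrac38\big(\tfrac23-p\big)_+^2\Big)\|D\|^2.$$

For $p\ge2/3$ the claim is immediate. Otherwise the coefficient equals $\frac38(p+\frac23)^2\ge\frac1{54}$. □

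*Proof of Theorem 3(a)* Consider a coarse correction, and write $D=D(x_k)$ and $d=\tau R_k^\top e$. Coherence, Lemma 1 and (1) give

$$\langle D,d\rangle=\tau\langle D_0,e\rangle\ge\tau\kappa c_K\|D\|\|e\|,\qquad\|d\|\le\tau\|e\|,\qquad\tfrac\kappa2\|D\|\le\|e\|\le m\|D\|.$$

The bound on $\tau$ implies $\frac23\tau\|e\|\le\frac12(\kappa c_K-\rho)\|D\|$. By (10),

$$V(x_k)-V(x_{k+1})\ge\tfrac12\tau(\kappa c_K-\rho)\|D\|\|e\|\ge\tfrac14\tau\kappa(\kappa c_K-\rho)\|D\|^2.$$

Let $\epsilon_k=E(x_k)-F_\star$. By the last inequality, Lemma 2 and $1+\rho\le4/3$, both kinds of step satisfy

$$\epsilon_{k+1}\le\epsilon_k-\beta\|D(x_k)\|^2. \tag{11}$$

The level sets of $E$ are compact, because $E$ is convex and $X_\star$ is nonempty and bounded. From (6) we have $\|\nabla E\|\le\|D\|$, so convexity gives

$$\epsilon_k\le\|D(x_k)\|\operatorname{dist}(x_k,X_\star)\le r\|D(x_k)\|. \tag{12}$$

Leaving aside the trivial case $r=0$, we get $\epsilon_{k+1}\le\epsilon_k-\beta\epsilon_k^2/r^2$. Hence $\epsilon_k\le r^2/(\beta k)$, and $\operatorname{dist}(x_k,X_\star)\to0$ by compactness.

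Since $t\le1$, the descent lemma and the convexity of $f$ give $F(T(x))\le F(z)+\frac12\|x-z\|^2$ for all $z$. Taking $z=z(x)$ and using (7), we find $F(T(x_k))-F_\star\le2\epsilon_k$. This proves the first rate.

Under quadratic growth, (7) and the triangle inequality give

$$\epsilon_k\ge\frac\mu2\operatorname{dist}(z(x_k),X_\star)^2+\frac14\|x_k-z(x_k)\|^2\ge\frac\mu{2+4\mu}\operatorname{dist}(x_k,X_\star)^2.$$

With (12) this yields $\|D(x_k)\|^2\ge\mu\epsilon_k/(2+4\mu)$, and (11) gives the second rate. □

*Proof of Theorem 4(a)* Let $\Pi=R^\top R$, and let $W$ be the $\delta$-potential on $\mathcal A$ given by Theorem 2. It is continuous by Definition 1. By (4), $D$ is $4/3$-Lipschitz. Applying Definition 1 to a segment and using $\delta\le1/2$, we get, for $x\in\mathcal A$ and $d\in\operatorname{range}R^\top$,

$$W(x-d)\le W(x)-\langle\Pi D(x),d\rangle+\delta\|\Pi D(x)\|\|d\|+\|d\|^2. \tag{13}$$

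For $d=\tau R^\top e$, Lemma 1 and the bound on $\tau$ give

$$W(x_k)-W(x_{k+1})\ge\tau\|e\|\big((c_K-\delta)\|D_0\|-\tau\|e\|\big)\ge\tfrac14\tau(c_K-\delta)\|RD(x_k)\|^2.$$

It remains to show that $W$ is bounded below. By (4), $\Pi D$ is $3/4$-cocoercive on $\mathcal A$. Its zero set in $\mathcal A$ is therefore convex, and $W$ is constant on this set by Definition 1. From any point of $\mathcal A$, the averaged iteration $y\mapsto y-\frac12\Pi D(y)$ converges to such a zero. By (13), $W$ does not increase along this iteration. Hence $W$ is bounded below by its value on the zero set. □

**Remark.** Inequality (10) also provides a safeguard for any coarse solver and any number of coarse iterations. Fix $\theta>\rho$. Accept a proposed direction $d\ne0$ if $\langle D,d\rangle\ge\theta\|D\|\|d\|$, and scale it to length $\frac34(\theta-\rho)\|D\|$. Otherwise take a fine step. Then (11) holds with $\beta=\min\{\frac1{72},\frac9{32}(\theta-\rho)^2\}$, and both rates of Theorem 3(a) follow. For $t=1$ it thus suffices that the cosine of the angle with the gradient mapping be at least some $\theta>1/3$. Lemma 3 below shows that $\theta=1/3$ does not suffice.

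## 5 Worst case examples

### 5.1 The fine model

Let $0<\vartheta<\pi/2$, $c=\cos\vartheta$ and $s=\sin\vartheta$. On $\mathbb R^2$ take $f(x)=\frac t2x_2^2$, and let $g$ be the indicator function of the line spanned by $(c,s)$. The unique minimizer is the origin, and $D(x)=Mx$ with

$$M=\begin{pmatrix}s^2&-(1-t)cs\\-cs&c^2+ts^2\end{pmatrix}.$$

We write $Q_\psi=\begin{pmatrix}\cos\psi&\sin\psi\\-\sin\psi&\cos\psi\end{pmatrix}$.

**Lemma 3** *Let $s^2=\alpha$, $0<\psi\le\pi/2$ and $\cos\psi\le\rho$. For every $\ell>0$, both eigenvalues of $I-\ell Q_\psi M$ have modulus greater than one. If $\cos\psi=\rho$, the eigenvalues of $Q_\psi M$ are $\pm i\sqrt\rho$.*

*Proof* We have $\cos2\vartheta=ts^2=\rho$, so $\psi\ge2\vartheta$. A direct computation gives

$$\det(Q_\psi M)=\rho,\qquad\operatorname{tr}(Q_\psi M)=2c^2\cos\psi-tcs\sin\psi=\frac cs\sin(2\vartheta-\psi)\le0.$$

The eigenvalues of $Q_\psi M$ are therefore nonzero and have nonpositive real parts. The trace vanishes when $\psi=2\vartheta$. Both claims follow. □

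*Proof of Theorem 1(c)* Take $s^2=\alpha$ and $\cos\psi=\rho$. By Lemma 3 the nonzero solutions of $\dot x=Q_\psi Mx$ are closed curves. Along them, $\langle D,\dot x\rangle=\rho\|D\|\|\dot x\|>0$. Applying Definition 1 to such a curve forces $\delta\ge\rho$. □

### 5.2 The coarse models

Let $\chi\in[0,\pi/2)$ satisfy $\cos\chi=c_m$.

**Lemma 4** *Let $a,a'\in\mathbb R^2$ be nonzero vectors of equal length that form the angle $\chi$. For any starting point there is a smooth quadratic coarse model with $D_0=a$ and $e=\sqrt m\,a'$.*

*Proof* The vectors $(\sqrt m,1)$ and $(1,\sqrt m)$ have equal length and form the angle $\chi$. Hence there is an orthonormal basis $(w,w')$ in which $a$ and $a'$ are the same positive multiple of these two vectors. Take $\phi_H(y)=\frac12\langle w,y\rangle^2+\langle v_H,y\rangle$, with $v_H$ chosen so that $\nabla\phi_H(y_0)=a$. Then $e=\sum_{i<m}(I-ww^\top)^ia$. In the basis $(w,w')$ this is $\operatorname{diag}(1,m)\,a=\sqrt m\,a'$. □

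*Proof of Theorem 3(b)* Take $s^2=\alpha$. Embed the model of Section 5.1 in $\mathbb R^3$, with $g$ the indicator function of the line spanned by $(c,s,0)$. On the plane $x_3=0$ we still have $D(x)=Mx$.

For $\kappa'\in[\kappa,1)$ define $\psi\in(0,\pi/2)$ by $\cos\psi=\kappa'\cos\chi$, and let

$$B=I-\tau\kappa'\sqrt m\,Q_\psi M.$$

When $\kappa'=\kappa$, both eigenvalues of $B$ have modulus greater than one, by Lemma 3. By continuity we can fix $\kappa'>\kappa$ with the same property. It suffices to realize $x\mapsto Bx$ as a coarse correction at every nonzero $x$ in the plane.

Write $D=Mx$ and $u=Q_\psi D/\|D\|$. Then $D=\|D\|(u\cos\psi+u'\sin\psi)$ for a unit vector $u'\perp u$ in the plane. The number $\lambda=\kappa'\sin\chi/\sin\psi$ lies in $[0,1]$, because

$$\sin^2\psi=1-\kappa'^2\cos^2\chi\ge\kappa'^2\sin^2\chi.$$

Let $R$ have the orthonormal rows $u$ and $\lambda u'+\sqrt{1-\lambda^2}\,(0,0,1)$. Then

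$$RD=\kappa'\|D\|(\cos\chi,\sin\chi),$$

so (1) holds. Lemma 4 provides a coherent coarse model with $e=\sqrt m\,\kappa'\|D\|(1,0)$. Thus $R^\top e=\kappa'\sqrt m\,Q_\psi Mx$, and (9) sends $x$ to $Bx$. □

The instability also occurs with finite-valued regularizers. If $g$ is replaced by the $\ell_1$ norm of the two coordinates normal to the line, then $D$ is unchanged near the origin, and the same corrections drive nearby iterates away from the minimizer.

### 5.3 A fixed coarse space

*Proof of Theorems 2(b) and 4(b)* Take the sum of two copies of the model of Section 5.1 in separate variables, and identify $\mathbb R^4$ with $\mathbb C^2$. Then $D$ is the complex linear map with matrix $M$. Define $\varphi\in(0,\pi/2)$ by $\sin\varphi=\sqrt t/2$. Put $\zeta=e^{2i\varphi}$ and $\xi=(1,s\zeta)$.

On the real plane $\mathcal A=\mathbb C\xi$, the mapping $\Pi D$ is multiplication by $\omega=\xi^*M\xi/\xi^*\xi$. As $s\to0$,

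$$\frac{\xi^*M\xi}{s^2}\to|1-\zeta|^2+t\zeta=t(1+\zeta)=2t\cos\varphi\;e^{i\varphi}.$$

Hence $\arg\omega\to\varphi$. Along the circle $x(\sigma)=e^{i\sigma}\xi$ we have

$$\langle D,\dot x\rangle=\sin(\arg\omega)\,\|\Pi D\|\,\|\dot x\|.$$

A $\delta$-potential on $\mathcal A$ therefore requires $\delta\ge\sin(\arg\omega)$. Taking $s$ small proves Theorem 2(b).

Now suppose that $\cos\chi=c_m<\sin\varphi$. Choose $s$ so small that $\pi/2<\chi+\arg\omega<\pi$. Let the rows of $R$ be an orthonormal basis of $\mathcal A$, and take a nonzero $x_0\in\mathcal A$. The origin is a zero of $RD$ in $\mathcal A$. By Lemma 4 the coarse models can be chosen so that

$$x_{k+1}=\big(1-\tau\sqrt m\,e^{i\chi}\omega\big)x_k.$$

The factor has modulus greater than one for every $\tau>0$, since $e^{i\chi}\omega$ has negative real part. Thus $\|RD(x_k)\|=|\omega|\|x_k\|\to\infty$, which proves Theorem 4(b). □

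## 6 Conclusions

We determined how closely the gradient mapping of a composite convex model resembles a gradient. At the standard step-size the optimal relative error is $1/3$ on the whole space and $1/2$ on an arbitrary affine subspace. These constants give exact conditions under which coherence alone guarantees the convergence of a multilevel proximal algorithm. In contrast to the smooth case, the trigger parameter cannot be arbitrarily small, and additional coarse iterations can destroy convergence. An angle test on the computed correction removes both restrictions.

Several questions remain. Our thresholds concern the existence of a safe $\tau$, and we have not determined the largest one. For non-smooth coarse models we do not claim that $K=2m-1$ is optimal when $m>1$. Our examples also change the Hessian of the coarse model between corrections. If the restriction is fixed and only the linear term of the coarse model varies, the sufficient conditions still hold but may no longer be necessary. Finally, the rates proved here have the same order as those of ISTA. Proving a speed-up would need further assumptions relating the two models.
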